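# A Sharp Reduction Framework for Distributionally Robust Queueing Networks with Internal Modes: Worst-Case Backlog δ⁻² and Discount Horizon δ⁻³

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust average-cost control can be reduced to discounted control when the bias span is finite. This excludes the queueing systems that motivate the criterion. We study networks of $d$ unbounded queues with bounded increments, linear holding cost and rectangular uncertainty. The network has finitely many internal modes, such as server configurations, and the agent can reach any mode in expected time at most $D$. Let $\delta\in(0,1/D]$ be the robust capacity slack.

**Reduction:** Once the horizon $1/(1-\gamma)$ exceeds a constant times $d^2D/\delta^3$, every near-optimal stationary discounted policy has robust average backlog $O(d^2D/\delta^2)$. Under an additional emptying condition, its excess over the optimum is $O(1-\gamma)$, with a network-dependent constant.

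**Price of Robustness:** For small $\delta$, both orders in $D$ and $\delta$ are necessary in a three-queue network with $O(1/\delta)$ configurations. Yet each single model in its uncertainty set needs only backlog $O(D/\delta)$ and horizon $O(D/\delta^2)$.

**Fixed Networks:** If the finite network is fixed and only its load approaches capacity, the bounds drop to $O(\delta^{-1})$ and $O(\delta^{-2})$, with network-dependent constants.

## 1. Introduction

A policy trained on one model of its environment is usually deployed in a different one. Robust reinforcement learning (RL) guards against this by optimizing the worst-case performance over an uncertainty set of transition kernels (Iyengar, 2005; Nilim & El Ghaoui, 2005). For systems that run indefinitely the relevant performance is a long-run average, whereas most algorithms optimize a discounted sum.

Roch et al. (2025) connect the two criteria. In a finite unichain model with robust bias span $\mathcal H$, they show that the discount factor $1-\epsilon/\mathcal H$ yields an $O(\epsilon)$-optimal policy for the robust average reward. Their motivating applications include queueing control and communication networks. There, the state space and the cost are unbounded and $\mathcal H=\infty$. Discounting can then do much more damage, because a policy that neglects the distant future may let a queue grow forever.

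In this paper we determine how long a horizon the reduction needs in such networks. One might expect the answer to be set by the hardest model in the uncertainty set. We show that this is false, and that robustness can change the heavy-traffic exponents. Our contributions are as follows.

**A reduction for unbounded robust networks.** We describe the robust capacity slack $\delta$ through a family of finite robust average-cost problems. If the internal modes have robust diameter $D$ and $\delta\le 1/D$, a horizon of order $d^2D/\delta^3$ gives backlog $O(d^2D/\delta^2)$ (Theorem 3.4). We do not assume that any policy is stable. If the agent can also empty the network with positive probability, the optimality gap is $O(1-\gamma)$ (Theorem 3.5).

**Matching lower bounds and a separation.** We construct a network with setup times and $O(1/\delta)$ configurations in which every policy has robust backlog $\Omega(D/\delta^2)$. Its discount-optimal policies are unstable up to horizon $\Omega(D/\delta^3)$. Both quantities are smaller by a factor of order $1/\delta$ for each individual model in the uncertainty set (Theorem 4.1).

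**The classical exponent for fixed networks.** For a fixed finite network of finite robust diameter, with arbitrary compact uncertainty sets, the backlog is $O(1/\delta)$ as the load approaches capacity. A horizon of order $\delta^{-2}$ suffices (Theorem 5.1).

## 2. Preliminaries and Problem Formulation

**Robust networks.** A state $s=(x,m)$ consists of a backlog vector $x\in\mathbb R_+^d$ and a mode $m$ from a finite set $\mathcal M$. The action set $\mathcal A$ and the outcome set $\Omega$ are finite. After the agent chooses $a$, nature chooses a distribution $q$ from a nonempty compact set $\mathcal P_m^a\subseteq\Delta(\Omega)$. Both players observe the whole history, including outcomes.

An outcome $\omega\sim q$ determines the next mode $m'$, an offered net increment $\xi\in[-1,1]^d$, and the next backlog $x'=F_\omega(x)\in\mathbb R_+^d$. Each $F_\omega$ is monotone, is nonexpansive in $\ell_1$, and satisfies
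$$|x_i'-x_i|\le 1,\qquad x_i'\le\max\{x_i+\xi_i,\,1\}. \tag{1}$$
*Single-hop* networks have $x'=(x+\xi)_+$. Multi-hop networks, where served work is routed onward, also qualify when each queue's offered inflow and outflow per slot are at most one. Primes always denote next-slot quantities.

**Criteria.** The holding cost is $c(x)=\|x\|_1$. For a policy $\pi$, with suprema over nature's strategies, define
$$g^\pi(s)=\sup\ \limsup_{n\to\infty}\frac1n\sum_{t<n}\mathbb E\,c(X_t),\qquad V^\pi(s)=\sup\sum_{t\ge0}\gamma^t\,\mathbb E\,c(X_t).$$
Let $g^*$ and $V^*$ be the infima over policies. A policy is *stable* if $g^\pi$ is finite everywhere. We call $T=1/(1-\gamma)$ the *horizon*, where $0<\gamma<1$. A policy is *$\epsilon_\gamma$-optimal* if $V^\pi\le V^*+\epsilon_\gamma$ at every state.

The robust Bellman operator is a contraction on the functions at bounded distance from $Tc$. Hence
$$V^*(s)=c(x)+\gamma\min_a\max_{q\in\mathcal P_m^a}\mathbb E_qV^*(s'),$$
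and the corresponding equation holds for every stationary policy. Branching is finite, so no measurability issue arises.

## 3. Reduction Framework for Robust Networks

Our structural assumption concerns only the modes.

**Assumption 3.1.** There is $D\ge1$ with the following property. For every target mode, some map $\mathcal M\to\mathcal A$ reaches it in expected time at most $D$, from every mode and against every strategy of nature.

This covers setup times and uniformly recurrent channel states. To describe capacity, we weight the queues by $w\in\mathbb R_+^d$ and consider the finite robust problem with operator
$$(\mathbf B_wh)(m)=\min_a\max_{q\in\mathcal P_m^a}\mathbb E_q[w\cdot\xi+h(m')].$$
Lemma 8.1 shows that there is a unique constant $\Gamma(w)$ for which some $h$ satisfies
$$\mathbf B_wh=h+\Gamma(w),\qquad 0\le h\le 2D\|w\|_1. \tag{2}$$

**Definition 3.2.** The network has *slack* $\delta$ if $\Gamma(w)\le-\delta\|w\|_1$ for all $w\in\mathbb R_+^d$.

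**Remark 3.3.** In a single-hop network, the condition $\Gamma\le0$ is necessary for stability. Indeed, $x'\ge x+\xi$, so by (2) nature can force $\mathbb E[w\cdot X_t]\ge t\,\Gamma(w)-2D\|w\|_1$.

We now state the reduction.

**Theorem 3.4 (Reduction).** *There is an absolute constant $C$ such that the following holds. Suppose Assumption 3.1 holds, the network has slack $\delta\in(0,1/D]$, and*
$$T\ge C\,d^2D/\delta^3 .$$
*Then every stationary policy with $V^\pi\le V^*+T$ satisfies $g^\pi\le C\,d^2D/\delta^2$ at every state.*

The proof finds a function that stays within $O(d^2D/\delta^2)$ of the holding cost and that the agent can decrease at a rate of order $\delta$. Over a long enough horizon, the decrease outweighs the discrepancy. The discounted value then becomes a Lyapunov function for its own policy. With one more condition, the gap to the optimum vanishes as well.

**Theorem 3.5 (Near-optimality).** *In the setting of Theorem 3.4, suppose that for every $L$ and every mode $m$ there are $n$ and $p>0$ with the following property. From each state with $c(x)\le L$, the agent can reach $(0,m)$ within $n$ slots with probability at least $p$, whatever nature does. Then every stationary $1$-optimal policy satisfies*
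$$g^\pi\le g^*+C_1(1-\gamma),$$
*where $C_1$ depends on the network but not on $\gamma$.*

The reduction also applies to models estimated from data.

**Corollary 3.6.** *Suppose Assumption 3.1 holds, the slack is $\delta\in(0,1/D]$, and each $\mathcal P_m^a$ is a total variation ball with known radius and unknown center. Draw $C(|\Omega|+\log(|\mathcal M||\mathcal A|/\beta))D^2/\delta^2$ outcomes from each center. Center each ball at its empirical distribution and enlarge its radius by $\delta/(16D)$. With probability at least $1-\beta$, every stationary discount-optimal policy of this empirical model with $T\ge Cd^2D/\delta^3$ has true robust cost at most $Cd^2D/\delta^2$. Here $C$ is an absolute constant.*

## 4. The Price of Robustness

We next show that the dependence on $D$ and $\delta$ in Theorem 3.4 is optimal. Fix $D\ge1$, $R\in(0,1/2]$ and $0<\delta\le R^2/25$. Let $\Theta$ consist of $\lceil2/\delta\rceil+1$ equally spaced points of $[-1,1]$, including the endpoints.

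Consider a single-hop network with three queues. Its modes and its actions are the configurations $\theta\in\Theta$ and a standby mode $\circ$.

- **Setup** ($a\ne m$). The increment is $\xi=(\tfrac12,\tfrac12,\delta)$. The mode becomes $a$ with probability $1/D$ and otherwise stays $m$.
- **Standby** ($a=m=\circ$). The increment is $\xi=(0,0,\delta)$ and the mode is unchanged.
- **Service** ($a=m=\theta$). The mode is unchanged and
$$\xi=\tfrac\nu2\,(1-\theta,\,-1-\theta,\,0)-2\delta\mathbf 1,\qquad \nu\in\{-\tfrac12,\tfrac12\}.$$

Only the law of $\nu$ is uncertain. It lies within total variation distance $R$ of a fair coin, so $\mathbb E\nu\in[-R,R]$. Kullback–Leibler and $\chi^2$ balls around a fair coin have the same form.

**Theorem 4.1.** *This network satisfies Assumption 3.1 and has slack $\delta$. Moreover:*

*(a) Every policy has $g^\pi\ge DR^2/(2000\,\delta^2)$ at every state.*

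*(b) If $T\le DR^2/(4000\,\delta^3)$, every stationary discount-optimal policy has $g^\pi(0,\circ)=\infty$.*

*(c) Fix any one admissible law of $\nu$ for each $\theta$. The resulting non-robust network has optimal average cost at most $CD/\delta$. Its stationary discount-optimal policies are stable whenever $T\ge CD/\delta^2$. Here $C$ is an absolute constant.*

Informally, a configuration sets an exchange rate between the first two queues, and nature decides which way work is exchanged. To keep the backlog at scale $K$, the agent must adjust this rate as the imbalance changes. Adjusting it every $L$ slots costs about $D/L$ per slot in setups. It also costs about $R^2L/K$ per slot through nature's use of the outdated rate. The sum can be of order $\delta$ only if $K\gtrsim DR^2/\delta^2$. A fixed model cannot react to the agent, and a periodic schedule handles it.

## 5. Fixed Networks in Heavy Traffic

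The network above has more configurations as $\delta$ shrinks. We now hold the network fixed and vary only its load.

Call a network *$\delta$-lighter* than $\mathcal N_0$ if it has the same queues, modes and actions, and the following holds at every $(m,a)$. Each of its kernels $q$ is matched by a kernel $q_0$ of $\mathcal N_0$ that has the same law of $m'$ and satisfies $\mathbb E_q\xi\le\mathbb E_{q_0}\xi-\delta\mathbf 1$. Lowering every arrival rate by $\delta$ is the standard example.

**Theorem 5.1.** *Let $\mathcal N_0$ satisfy Assumption 3.1 and have slack $0$. There is a constant $C_0$, depending only on $\mathcal N_0$, such that the following holds for every $\delta\in(0,1]$ and every $\delta$-lighter network. If $T\ge C_0/\delta^2$, every stationary policy with $V^\pi\le V^*+T$ satisfies $g^\pi\le C_0/\delta$.*

Each stationary rule on the modes is adequate for a convex set of weights $w$. These sets may be curved, but we show that they can be shrunk to polytopes that still cover all weights. This gives a Lyapunov function whose gradient stays in one polytope over long distances. The agent can therefore postpone a switch without paying for an outdated decision.

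**Remark 5.2.** The constant $C_0$ must depend on the network. Adding $\delta$ to every increment in Section 4 gives a network of slack $0$. By Theorem 4.1(a), its constant is $\Omega(DR^2|\mathcal A|)$.

**Remark 5.3.** Internal modes are also necessary for the larger exponents. With a single mode, Theorem 3.4 holds with horizon $Cd^2/\delta^2$ and cost $Cd^2/\delta$, for any number of actions. See the end of Section 8.

## 6. Related Work

### 6.1. Comparison with Prior Art

The closest work is the reduction of Roch et al. (2025). Later work obtained minimax sample complexity for total variation sets (Yang et al., 2026), guarantees under weak communication (Lu et al., 2026), and a multichain theory (Wang & Atia, 2026). These results concern finite state spaces, where instability cannot occur.

We use the idea of Roch et al. in Lemma 8.1 for a different purpose. Discounting the finite mode problem gives an approximate bias function that is Lipschitz in the queue weights.

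### 6.2. Other Related Work

**Unbounded state spaces.** Vanishing-discount arguments produce average-optimal policies for queues (Sennott, 1999) and for minimax control (Jaśkiewicz & Nowak, 2014). Our question concerns the policy obtained at a given discount factor. Chen & Meyn (1999) and Meyn (2008) study the stability of dynamic programming policies in non-robust networks. Shah et al. (2020) assume that the discount-optimal policy has a Lyapunov function. Flattening the holding cost near the boundary, as we do, follows Meyn (2009).

**Approachability and scheduling.** Acting optimally for the gradient of a potential is the idea behind Blackwell's (1956) strategy and MaxWeight (Tassiulas & Ephremides, 1992). Capacity conditions like Definition 3.2 appear in the extension of approachability to Markov games (Shimkin & Shwartz, 1993). Worst-case arrivals are studied in adversarial queueing theory (Borodin et al., 2001).

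Balancing switching losses against outdated weights is familiar from scheduling with reconfiguration delays (Çelik & Modiano, 2015; Hsieh et al., 2017). Theorem 4.1 shows that under uncertainty this tradeoff can bind every policy.

## 7. Conclusion

We studied robust networks with linear holding cost and mode diameter $D$. For a fixed number $d\ge3$ of queues and small slack $\delta$, the worst-case optimal backlog is $\Theta(D/\delta^2)$. The worst-case horizon needed for discounting to stabilize the network is $\Theta(D/\delta^3)$. Both can exceed what any single model in the uncertainty set requires by a factor of order $1/\delta$.

The constants in Theorems 3.5 and 5.1 are not explicit. We also do not address the computational cost of solving the discounted problem.

# Appendix

## 8. Proof of Theorem 3.4

Write $U^*=V^*/T$ and $U^\pi=V^\pi/T$. By (1), $|U^*-c|\le dT$. For any policy and any stopping time $\sigma$, nature's greedy reply gives
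$$V^*(s)\le\mathbb E\Big[\sum_{t<\sigma}\gamma^tc(X_t)+\gamma^\sigma V^*(S_\sigma)\Big]. \tag{3}$$
For a stationary optimal policy, the reverse inequality holds against every strategy of nature. Both statements follow by iterating the Bellman equation.

**Lemma 8.1.** *Equation (2) has a solution, and $\Gamma(w)$ is unique. Moreover, for each $\lambda\in(0,1)$ there are functions $h_w$ with $0\le h_w\le2D\|w\|_1$ such that*
$$\mathbf B_wh_w\le h_w+\Gamma(w)+2(1-\lambda)D\|w\|_1,\qquad \|h_w-h_{\tilde w}\|_\infty\le\frac{2\|w-\tilde w\|_1}{1-\lambda}.$$

*Proof.* Let $u_w$ be the fixed point of $u\mapsto\mathbf B_w(\lambda u)$. By contraction, $\|u_w-u_{\tilde w}\|_\infty\le\|w-\tilde w\|_1/(1-\lambda)$, and $u_0=0$. Steer from $m$ to a mode $m^*$, with hitting time $\tau$. The analogue of (3) gives
$$u_w(m)-u_w(m^*)\le\mathbb E\sum_{t<\tau}\lambda^t\big(w\cdot\xi_t-(1-\lambda)u_w(m^*)\big)\le2D\|w\|_1.$$
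Thus $h_w=\lambda(u_w-\min u_w)$ has the stated range and Lipschitz constant. It satisfies $\mathbf B_wh_w=h_w+(1-\lambda)u_w$. A subsequential limit as $\lambda\to1$ solves (2).

The operator $\mathbf B_w$ is monotone and commutes with adding constants. Hence $\min(\mathbf B_wh-h)\le\Gamma(w)\le\max(\mathbf B_wh-h)$ for every $h$. This gives uniqueness. It also gives $(1-\lambda)\min u_w\le\Gamma(w)$, from which the remaining inequality follows. ∎

**Definition 8.2.** Let $\eta\in(0,1]$. An *$(\eta,B_0)$-certificate* is a function $W$ on states with three properties:

- $|W-c|\le B_0$.
- $|W'-W|\le3dD$ on every transition.
- At each state with $c\ge B_0$, some action ensures $\mathbb EW'\le W-2\eta$ for every kernel.

**Lemma 8.3.** *If an $(\eta,B_0)$-certificate exists, then with $B=3B_0+18d^2D^2/\eta$,*
$$U^*(x,m)\le\frac1T\sum_{t\ge0}\gamma^t\,(c(x)-\eta t)_++B. \tag{4}$$

*Proof.* Play the certified actions whenever $c\ge B_0$. Put
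$$Z_t=\big(W(S_t)-(c(x)-\eta t)_+-2B_0\big)_+,$$
so that $Z_0=0$. The expression inside the positive part changes by at most $6dD$ per slot. When $Z_t>0$ we have $c(X_t)\ge B_0$, so its drift is at most $-\eta$. Therefore
$$\mathbb EZ_{t+1}^2\le\mathbb EZ_t^2-2\eta\,\mathbb EZ_t+36d^2D^2.$$
Multiplying by $\gamma^t$ and summing gives $T^{-1}\sum_t\gamma^t\mathbb EZ_t\le18d^2D^2/\eta$. Finally, $c(X_t)\le(c(x)-\eta t)_++3B_0+Z_t$. ∎

**Lemma 8.4.** *The function $U^*$ is nondecreasing in $x$ and changes by at most $3dD$ on every transition.*

*Proof.* Each $F_\omega$ is monotone and nonexpansive. Value iteration therefore shows that $U^*$ is nondecreasing and $1$-Lipschitz in $x$ for the $\ell_1$ norm. To compare modes, steer from $m$ to $m^*$ and apply (3):
$$V^*(x,m)-V^*(x,m^*)\le\mathbb E\Big[\sum_{t<\tau}\gamma^t\big(c(X_t)-U^*(x,m^*)\big)+\gamma^\tau\big(V^*(X_\tau,m^*)-V^*(x,m^*)\big)\Big]. \tag{5}$$
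The integrand is at most $T(1-\gamma^\tau)(dT+d\tau)+\gamma^\tau Td\tau\le2dT\tau$. So changing the mode changes $U^*$ by at most $2dD$. One step in $x$ adds at most $d$. ∎

**Lemma 8.5.** *Suppose (4) holds with $\eta\le1$, and $\eta T\ge20(B+1)$. Then every stationary $\pi$ with $U^\pi\le U^*+1$ satisfies*
$$g^\pi\le10(B+1)+128d^2D^2/\eta.$$

*Proof.* Put $Y=U^\pi$, $B_1=B+1$ and $M=\eta T/2\ge10B_1$. The times $t\ge T/2$ carry total weight at least $1/4$ in (4). Hence
$$Y\le c-\tfrac14\min(c,M)+B_1. \tag{6}$$
In particular $c\ge Y-B_1$, and so $Y-c\le-\frac14\min(Y,M)+\frac54B_1$. For every choice of nature, the Bellman equation of $\pi$ gives
$$\mathbb EY'-Y\le\frac{Y-c}{\gamma T}. \tag{7}$$

Let $f(y)=\int_0^y\max(1,u/M)\,du$, whose derivative is $1/M$-Lipschitz. Treating the cases $Y\le M$ and $Y>M$ separately shows that
$$\max(1,Y/M)\,(Y-c)\le-Y/8+\tfrac54B_1.$$
By Lemma 8.4, $|Y'-Y|\le4dD$. Therefore
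$$\mathbb Ef(Y')-f(Y)\le\frac{-Y/8+\frac54B_1}{\gamma T}+\frac{8d^2D^2}{M}.$$
Since $f\ge0$, summing over time bounds the long-run average of $\mathbb EY$ by $10B_1+128d^2D^2/\eta$. Summing (7) shows that the long-run average of $\mathbb Ec$ is no larger than that of $\mathbb EY$. ∎

*Proof of Theorem 3.4.* Take $1-\lambda=\delta/(4D)$ in Lemma 8.1, and let $K=36dD/\delta^2$. Let $\phi$ vanish on $(-\infty,1]$ and have derivative $\min\{(u-1)/K,1\}$ at $u\ge1$. Define
$$\Phi(x)=\sum_i\phi(x_i),\qquad w(x)=\nabla\Phi(x),\qquad W(x,m)=\Phi(x)+h_{w(x)}(m).$$
By (1),
$$\Phi(x')\le\Phi(x+\xi)\le\Phi(x)+w(x)\cdot\xi+\frac d{2K},\qquad \|w(x')-w(x)\|_1\le\frac dK.$$
The action attaining $\mathbf B_{w(x)}h_{w(x)}$ therefore ensures
$$\mathbb EW'-W\le-\frac\delta2\|w(x)\|_1+\frac d{2K}+\frac{8dD}{\delta K}\le-\frac\delta2\|w(x)\|_1+\frac\delta4.$$
If $c\ge d(K+1)$, then $\|w(x)\|_1\ge1$. Also $|W-c|\le d(K+1)$ and $|W'-W|\le d+2dD$. So $W$ is a $(\delta/8,\,d(K+1))$-certificate. Since $\delta D\le1$, we have $D^2/\delta\le D/\delta^2$. Lemmas 8.3 and 8.5 finish the proof. ∎

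With one mode, take $D=1$, $h\equiv0$ and $K=d/\delta$. The drift is then at most $-\delta\|w(x)\|_1+\delta/2$, and the same lemmas prove Remark 5.3.

## 9. Proofs of Theorem 3.5 and Corollary 3.6

*Proof of Theorem 3.5.* Here $C$ denotes constants independent of $\gamma$. We keep $W,\eta,B$ from Section 8. By Theorem 3.4, we may assume that $T$ exceeds any fixed constant. Put
$$\bar V=V^*-\inf V^*,\qquad \hat c=1+\min(c,T),\qquad Z=V^\pi-\inf V^*\in[\bar V,\bar V+1].$$
By Lemma 8.4, the infimum of $V^*$ is attained at some state $(0,m^*)$. By (4), $\inf U^*\le B$.

**Step 1: It suffices to bound the average of $Z$.** Against any policy, nature's greedy reply ensures $c\ge\inf U^*+\gamma(V^*-\mathbb EV^{*\prime})$. If the policy has finite average cost, then $\mathbb EV^*(S_n)$ is bounded along a subsequence. Summing over time gives $g^*\ge\inf U^*$.

By (7), the average cost of $\pi$ is at most the average of $\mathbb EU^\pi=\inf U^*+\mathbb EZ/T$. It remains to bound the long-run average of $\mathbb EZ$ by $C$.

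**Step 2: $\bar V\le C(1+c)^2$ and $\hat c^2\le C(1+\bar V)$.** For $c$ above some constant $L_0$, the certified action gives $\mathbb E(W')^2\le W^2-\eta c$. The expected cost until $c\le L_0$ is thus at most $W^2/\eta$. By (3),
$$\bar V\le C(1+c)^2+N,\qquad N=\sup_{c\le L_0}\bar V<\infty.$$
One attempt to reach $(0,m^*)$ then gives $N\le C+(1-p)N$. Hence $N\le C$.

For the second bound, assume $c\ge4B+2d$ and let $k=\lceil\min(c/2d,T)\rceil$. The cost stays at least $c/2$ during the first $k$ slots. Hence $\bar V\ge\sum_{t<k}\gamma^t(c/2-B)\ge\hat c^2/C$.

**Step 3: Drift.** Let $L_1=10(B+1)$. By (6) and (7), the drift of $V^\pi$ under $\pi$ is at most $C$ everywhere. It is at most $-\hat c/C$ when $c>L_1$. The same holds for $\bar V$ under a stationary optimal policy.

**Step 4: $|V^{*\prime}-V^*|\le C\hat c$.** Run an optimal policy until the first time $\sigma$ at which $c\le L_1$. Let $f=\min(\sqrt{\bar V},T)$, so that $f\le C\hat c$.

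Before $\sigma$ we have $\gamma\mathbb Ef'\le f-1/C$. If $f=T$, this follows from $\gamma T=T-1$. Otherwise it follows from Step 3 and Jensen's inequality. Consequently $\mathbb E\sum_{t<\sigma}\gamma^t\le C\hat c$ against every strategy of nature.

Now let $\|y-x\|_1\le1$. Starting from $(y,m)$, copy the optimal actions of a second system that starts at $(x,m)$ and is driven by the same outcomes. The two backlogs stay within distance $1$. Apply (3) to the first system and its reverse to the second, at the second system's time $\sigma$. This gives
$$V^*(y,m)-V^*(x,m)\le C\hat c(x)+\sup_{c\le L_1+1}\bar V\le C\hat c(x).$$
Chaining along a segment bounds this difference by $C(1+k)(\hat c(x)+k)$ when $\|y-x\|_1=k$.

Insert this bound and $c-U^*\le d\hat c$ into (5). Since $\mathbb E\tau^2\le2\,\mathbb E\sum_{t<\tau}(\tau-t)\le2D^2$, changing the mode also changes $V^*$ by at most $C\hat c$.

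**Step 5: Conclusion.** Steps 2 and 4 give
$$\mathbb E(Z')^2-Z^2\le2Z\,(\mathbb EZ'-Z)+C(1+Z).$$
When $c$ and $T$ exceed a suitable constant, Step 3 makes the right side at most $-Z+C$. For smaller $c$ the same bound holds because $Z\le C$. Summing over time completes the proof. ∎

*Proof of Corollary 3.6.* Let $e=\delta/(16D)$. By Hoeffding's inequality and a union bound over subsets of $\Omega$, all empirical centers are within total variation distance $e$ of the true ones, with probability at least $1-\beta$. Each enlarged ball then contains the true ball, and each of its members is within $2e$ of the true ball.

Using the function $h$ from (2), the gain $\Gamma(w)$ increases by at most $2e(2+2D)\|w\|_1\le\delta\|w\|_1/2$. The true worst-case hitting times lie in $[0,D]$. Under the enlarged sets they retain drift at most $-1+2eD\le-1/2$ away from the target. The empirical model thus has slack $\delta/2$ and diameter at most $2D$, and Theorem 3.4 applies to it. Its guarantee covers all true kernels. ∎

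## 10. Proof of Theorem 4.1

Repeating action $m^*$ reaches mode $m^*$ in expected time at most $D$. In configuration $\theta$,
$$w\cdot\xi=\tfrac\nu2\big[(w_1-w_2)-\theta(w_1+w_2)\big]-2\delta\|w\|_1.$$
Some grid point makes the bracket at most $\delta\|w\|_1/2$ in absolute value. Moving there and staying shows that the network has slack $\delta$.

**A potential for nature.** Put $\rho=14\delta/R<1/2$ and $K=D/\rho^2=DR^2/(196\delta^2)$. Let $y=x_1-x_2$. Let $H(0)=0$, and let the derivative of $H$ be $y/K$ clipped to $[-\frac12,\frac12]$. Define $\beta_\circ=0$ and
$$\beta_\theta(y)=-\tfrac K2\big(\rho-|y/K-\theta|\big)_+^2\in[-D/2,0],$$
$$J(x,m)=\tfrac13\big[x_1+x_2+H(y)+\beta_m(y)\big]+x_3.$$
The function $H+\beta_m$ is $1$-Lipschitz. So $J$ is nondecreasing in $x$ on all of $\mathbb R^3$, and truncation at zero can only increase it. On $\mathbb R_+^3$,
$$c\ge J+\tfrac12(x_1+x_2)\ge J+\tfrac K4\,\mathbf 1\{|y|>K/2\}. \tag{8}$$

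We claim that nature can ensure
$$\mathbb EJ'-J\ \ge\ \delta-5\delta\,\mathbf 1\{|y|>K/2\}+\tfrac16\,\mathbf 1\{a\ne m\}. \tag{9}$$

- In standby, $J$ increases by exactly $\delta$.
- In a setup slot, $y$ is unchanged, $x_1+x_2$ increases by $1$, and $x_3$ increases by $\delta$. The expected decrease of $\beta$ is at most $\frac1D\cdot\frac D2$. So (9) holds.

For service in configuration $\theta$, let $G(y)=H(y)-\theta y+\beta_\theta(y)$, with right derivative $\dot G$. Then
$$J'-J\ge\tfrac13\big[G(y+\nu)-G(y)-4\delta\big]-2\delta.$$
The function $G(y)+y^2/(2K)$ is convex, so $G(y+\nu)-G(y)\ge\dot G(y)\nu-1/(8K)$. The assumption $\delta\le R^2/25$ gives $1/(8K)\le\delta$. Choosing $\mathbb E\nu=R\operatorname{sign}\dot G(y)$ yields
$$\mathbb EJ'-J\ge\tfrac13\big(R|\dot G(y)|-11\delta\big).$$
This is always at least $-4\delta$. If $|y|\le K/2$, then $|\dot G(y)|=\max(|y/K-\theta|,\rho)\ge\rho$, so it is at least $\delta$. This proves (9).

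Let nature play in this way, and write $p_t=\Pr(|y_t|>K/2)$.

**Part (a).** Suppose the average cost is finite. By (8), $\mathbb EJ(S_n)$ is bounded above along a subsequence. Summing (9) then gives $\limsup_n\frac1n\sum_{t<n}p_t\ge1/5$. Since $\mathbb Ec(X_t)\ge Kp_t/2$, the average cost is at least $K/10$.

**Part (b).** Start at $((0,0,z),\circ)$, where $J=z$. Permanent standby has cost $z+\delta t$ at time $t$.

Consider any policy whose first action is a setup, and put $\tilde J_t=J(S_t)-z-\delta t$. By (8) and (9), its discounted cost exceeds that of permanent standby by at least
$$T\sum_t\gamma^{t+1}\mathbb E[\tilde J_{t+1}-\tilde J_t]+\frac K4\sum_t\gamma^tp_t\ \ge\ \frac{\gamma T}6+\Big(\frac K4-5\delta T\Big)\sum_t\gamma^tp_t.$$
This is positive when $T\le K/(20\delta)$, which the hypothesis ensures. Standby is therefore the unique optimal action at every such state. From $(0,\circ)$, an optimal policy never leaves standby, and $c(X_t)=\delta t$.

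**Part (c).** Let $\bar\xi_\theta$ be the mean service increment in the fixed model. For every $w\ge0$, some $\theta$ has $w\cdot\bar\xi_\theta\le-\delta\|w\|_1$. By the minimax and Carathéodory theorems, there are four configurations and convex weights with $\sum_k\alpha_k\bar\xi_{\theta_k}\le-\delta\mathbf 1$.

Use a periodic schedule of length $L=\lceil64D/\delta\rceil$. Split each period into four windows whose lengths are within $1$ of $\alpha_kL$. Play action $\theta_k$ throughout window $k$.

Let $\zeta_j$ be independent service increments drawn from the law of the configuration scheduled at time $j$. Couple them so that $\xi_j=\zeta_j$ outside setup slots. Let $I_j$ indicate a setup slot. In each coordinate,
$$\xi_j+\tfrac\delta4\le\big(\zeta_j-\mathbb E\zeta_j-\tfrac\delta4\big)+\big(\mathbb E\zeta_j+\tfrac{3\delta}4\big)+\big(2I_j-\tfrac\delta4\big).$$
Fix $t$. For each of the three terms, we bound the expected maximum over $k\le t$ of its sum over $k\le j<t$.

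- The first contributes at most $2/\delta$, by the maximal form of Hoeffding's inequality.
- The second has a nonpositive sum over any full period, so it contributes at most $2L$.
- For the third, the setup counts of successive periods are dominated by i.i.d. sums of four geometric variables. These sums have mean $4D$ and variance at most $4D^2$. An interval that meets $n$ periods has length at least $(n-2)L$, and $\delta L/4\ge16D$. Kingman's (1962) inequality bounds the expected maximum of a random walk with step mean $-a$ and step variance $v$ by $v/(2a)$. So this term contributes at most $D+\delta L/2$.

Unrolling $x'=(x+\xi)_+$ gives
$$X_{t,i}\le(x_i-\delta t/4)_++\max_{k\le t}\sum_{k\le j<t}(\xi_{j,i}+\delta/4).$$
Hence $\mathbb Ec(X_t)\le(c(x)-\delta t/4)_++CD/\delta$. This proves the cost bound. It also gives (4) with $\eta=\delta/4$ and $B=CD/\delta$, so Lemma 8.5 proves stability. ∎

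## 11. Proof of Theorem 5.1

We begin with a geometric lemma. Its proof uses a map of the kind found in the nerve theorem (Borsuk, 1948).

**Lemma 11.1.** *If finitely many compact convex subsets of $Q=[0,1]^d$ cover $Q$, then they contain polytopes that also cover $Q$.*

*Proof.* Discard empty sets, add the $2d$ facets of $Q$ to the family, and call its members $K_i$. For each index set $I$ whose members have a common point, fix such a point $z_I$. Let $P_i=\operatorname{conv}\{z_I:i\in I\}\subseteq K_i$.

By compactness, there is $e>0$ such that the members within distance $e$ of any one point of $Q$ have a common point. Define
$$I_t(w)=\{i:\operatorname{dist}(w,K_i)\le t\},\qquad \Psi(w)=\frac1e\int_0^ez_{I_t(w)}\,dt.$$
The map $\Psi$ is continuous because each distance is Lipschitz. It maps each $K_i$ into $P_i$. In particular, it maps every facet into itself.

For any $z\in Q$, the $j$th coordinate of $\Psi-z$ is thus nonpositive on the facet $w_j=0$ and nonnegative on the facet $w_j=1$. By the Poincaré–Miranda theorem, $\Psi-z$ has a zero. So $\Psi$ is onto $Q$, and the polytopes of the original sets cover $Q$. ∎

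Below, $C$ denotes constants depending only on $\mathcal N_0$.

**Step 1: A cover by polytopes.** For $\mu:\mathcal M\to\mathcal A$, let $K_\mu$ be the set of $w\in Q$ for which some $h\in[0,2dD]^{\mathcal M}$ satisfies, in $\mathcal N_0$,
$$\mathbb E_q[w\cdot\xi+h(m')]\le h(m)\qquad\text{for all }m\text{ and all }q\in\mathcal P_m^{\mu(m)}. \tag{10}$$
These constraints are linear in $(w,h)$, so $K_\mu$ is compact and convex. By (2) and $\Gamma\le0$, these sets cover $Q$.

Take covering polytopes $P_\mu\subseteq K_\mu$ from Lemma 11.1. Choose finitely many affine functions $\ell_k$ such that each nonempty $P_\mu$ is defined by some of the inequalities $\ell_k\le0$.

**Step 2: Nearly active weights lie in one polytope.** Let $\Lambda$ be an $\ell_1$-Lipschitz constant of $\sum_k|\ell_k|$. For $v\in Q$ and $y\in\mathbb R^d$, define
$$f_v(y)=v\cdot y-\sum_k|\ell_k(v)|-(\Lambda+2)\|v\|_1,\qquad\bar f(y)=\max_{v\in Q}f_v(y).$$
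The maximum is attained in the finite set $\mathcal V$ of vertices of the cells into which the hyperplanes $\ell_k=0$ cut $Q$.

Choose $\kappa>0$ so that $2\kappa$ is smaller than every nonzero number among $|\ell_k(v)|$, $v_i$ and $1-v_i$, for $v\in\mathcal V$. Put $\mathcal V_r(y)=\{v\in\mathcal V:f_v(y)\ge\bar f(y)-r\}$. We need two facts.

(i) *The set $\mathcal V_{2\kappa}(y)$ lies in a single $P_\mu$.* No $\ell_k$ takes strictly opposite signs at two of its points. Otherwise the value of $f$ at their midpoint would exceed the average of their values by more than $2\kappa$, and hence exceed $\bar f(y)$. So every inequality $\ell_k\le0$ that holds at the barycenter of $\mathcal V_{2\kappa}(y)$ holds at all its points. The barycenter lies in some $P_\mu$.

(ii) *Every $v\in\mathcal V_{2\kappa}(y)$ has $v_i=0$ if $y_i\le1$, and $v_i=1$ if $y_i\ge2\Lambda+3$.* Otherwise, moving $v_i$ to $0$ or to $1$, respectively, would raise $f_v(y)$ by more than $2\kappa$.

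**Step 3: The certificate.** Following Nesterov (2005), smooth $\bar f$ by setting
$$\Phi(y)=\max_{p\in\Delta(\mathcal V)}\Big\{\sum_vp_vf_v(y)-\tfrac\kappa2\|p\|_2^2\Big\}.$$
The maximizer $p(y)$ is the Euclidean projection of $(f_v(y)/\kappa)_v$ onto the simplex. It is therefore Lipschitz and supported on $\mathcal V_\kappa(y)$. The gradient of $\Phi$ is $w(y)=\sum_vp_v(y)v\in Q$. On $\mathbb R_+^d$ we have $|\Phi(y)-\|y\|_1|\le C$.

For $v\in\mathcal V\cap P_\mu$, let $h_{\mu,v}$ satisfy (10) with $w=v$. For other $v$, let $h_{\mu,v}=0$. Define
$$N_\mu(y,m)=\sum_vp_v(y)h_{\mu,v}(m)+\frac{2dD+1}\kappa\max_{v\in\mathcal V\setminus P_\mu}\big(f_v(y)-\bar f(y)+2\kappa\big)_+,$$
where an empty maximum is zero. Each $N_\mu$ is Lipschitz in $y$.

By (i), the second term vanishes for some $\mu$, so $0\le\min_\mu N_\mu\le2dD$. That term is at least $2dD+1$ unless $\mathcal V_\kappa(y)\subseteq P_\mu$. Hence, for every minimizing $\mu$, the support of $p(y)$ lies in $P_\mu$. For $K\ge1$, set
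$$W(x,m)=K\,\Phi(x/K)+\min_\mu N_\mu(x/K,m).$$

**Step 4: Its drift.** At $(x,m)$, let $y=x/K$, choose a minimizing $\mu$, and play $\mu(m)$. By (ii), $\Phi$ is constant in $y_i$ on $y_i\le1$. It is also nondecreasing, so (1) gives
$$K\Phi(x'/K)\le K\Phi\big((x+\xi)/K\big)\le K\Phi(y)+w(y)\cdot\xi+C/K.$$
Moreover, $N_\mu(x'/K,m')\le N_\mu(y,m')+C/K$. Average (10) over $v$ with weights $p_v(y)$, and use that the network is $\delta$-lighter than $\mathcal N_0$. This gives
$$\mathbb EW'\le W-\delta\|w(y)\|_1+C/K.$$

Take $K=2C/\delta$, where we may assume $C\ge1$. By (ii), $\|w(y)\|_1\ge1$ whenever $c\ge d(2\Lambda+3)K$. Also $|W-c|=O(K)$ and $|W'-W|\le d+2dD$. So $W$ is a $(\delta/4,\,O(1/\delta))$-certificate. The lighter network inherits Assumption 3.1, and Lemmas 8.3 and 8.5 complete the proof. ∎
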